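# Best Arm Identification with Unknown Post-Action Context: The Optimal Allocation Is Hard for Gaussian Rewards and Easy for Bernoulli Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

For best arm identification with unknown post-action context distributions, Abouei et al. (2026) attain the sample complexity lower bound by calling an oracle for a nonconvex problem. They implement the oracle for two contexts and otherwise replace it by a convex relaxation. We determine how far the exact implementation can be extended. For Gaussian rewards with means in $(0,1)$, it is NP-hard even to decide whether two arms should be sampled equally often. With $k$ contexts, high-accuracy computation takes time $2^{\Omega(k)}$ under the Strong Exponential Time Hypothesis, and we give an algorithm whose exponential factor is $3^k$. For Bernoulli rewards, and for Gaussian rewards with unrestricted means, the problem can be solved to accuracy $\epsilon$ in time polynomial in the input length and $\ln(1/\epsilon)$. Finally, the convex relaxation can square the characteristic time, and the exponent two is exact.

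## 1 Introduction

In fixed-confidence best arm identification (BAI), a learner samples arms until it can name the best one with error probability at most $\delta$. The optimal number of samples is asymptotically $T^*\ln(1/\delta)$, where the characteristic time $T^*$ is given by a max–min problem (Garivier and Kaufmann, 2016). Track-and-Stop solves this problem repeatedly. The outer maximizer gives its sampling proportions, and the inner minimum gives its generalized likelihood ratio (GLR) statistic.

With a *post-action context*, pulling arm $i\in[n]$ produces a context $j\in[k]$ with probability $\mathcal A_{j,i}$, followed by a reward of mean $\mu_j$. When both $\mathcal A$ and $\mu$ are unknown, the inner problem has a bilinear constraint. Abouei et al. (2026) reduce it to convex programs for $k=2$ and show that two natural convexifications fail for $k\ge3$. This leaves open whether another method solves it efficiently. The answer depends on the reward model (Table 1), even though Gaussian and Bernoulli rewards have the same set of alternatives.

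**Table 1: Solving the allocation problem to high accuracy.**

| Rewards | Means | Abouei et al. (2026) | This paper |
|---|---|---|---|
| Gaussian | $(0,1)$ | $k=2$ | NP-hard for $n=2$; time $3^k\cdot\mathrm{poly}$ |
| Bernoulli | $(0,1)$ | $k=2$ | polynomial for all $n,k$ |
| Gaussian | $\mathbb R$ | not considered | polynomial for all $n,k$ |

**Example.** Consider an A/B test in which many contexts are *neutral*: both arms reach them equally often, and their rewards are average. They contribute nothing to the gap. Yet the closest alternative may make some of them very good and the others very bad, and then move the two arms in opposite directions. This is cheapest when the two groups have equal probability, so finding the closest alternative requires solving a partition problem.

**Related Work.** Shahverdikondori et al. (2025) treat known $\mathcal A$, where the inner problem has a closed form. Nonconvex alternatives also occur elsewhere. Al Marjani and Proutiere (2021) relax them in Markov decision processes, and Ariu et al. (2025) search over divergence budgets for policy testing. Réveillard and Combes (2025) use dynamic programming for multimodal bandits. Shrivastava et al. (2026) meet a related bilinear constraint in mediation analysis and assume an exact optimizer in their guarantees.

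The closest hardness result is due to Boone and Maillard (2025). They show that finding a confusing Markov decision process is NP-complete when the model class is part of the input. Our hardness holds in one fixed model with two arms, and it also applies to the maximizing allocation.

Several ingredients are classical. Forcing binary choices by concave costs goes back to Sahni (1974). The fact that few constraints allow few exceptional coordinates is familiar from Shapley–Folkman arguments (Aubin and Ekeland, 1976). Vigneron (2014) optimizes sums of algebraic functions in fixed dimension in time polynomial in $1/\epsilon$, whereas we need time polynomial in $\ln(1/\epsilon)$.

**Contributions and Organization.**

- We prove that the Gaussian oracle is NP-hard with two arms, for every fixed rational variance, and give a conditional exponential lower bound (Section 3).
- We match this bound up to the base of the exponential. The same algorithm is polynomial for Bernoulli rewards and for unrestricted Gaussian means (Subsection 4.1).
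- We determine the worst-case loss of the convex relaxation up to a logarithm (Subsection 4.2).

## 2 Notation and Problem Setup

Let $\Delta^{k-1}$ be the probability simplex in $\mathbb R^k$ and $\Delta_+^{k-1}$ its set of positive vectors. An instance consists of $\mu\in(0,1)^k$ and columns $\mathcal A_1,\dots,\mathcal A_n\in\Delta_+^{k-1}$ such that $\mathcal A_i^\top\mu$ has a unique maximizer $i^*$. The gaps are $\Delta_i=(\mathcal A_{i^*}-\mathcal A_i)^\top\mu$. The set $\mathrm{Alt}$ contains the instances with a different best arm.

We write $d$ for the Kullback–Leibler divergence, both between context distributions and between reward distributions indexed by their means. For Gaussian rewards, $d(\mu_j,\lambda_j)=(\mu_j-\lambda_j)^2/(2\sigma^2)$. For an allocation $w\in\Delta^{n-1}$, put $q=\mathcal Aw$ and

$$
f(w)=\inf_{(\lambda,\mathcal B)\in\mathrm{Alt}}\ \sum_iw_i\,d(\mathcal A_i,\mathcal B_i)+\sum_jq_j\,d(\mu_j,\lambda_j),\qquad \frac1{T^*}=\max_wf(w).\tag{1}
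$$

The concave function $f$ is the transportation cost $F(\mu,\mathcal A,w,\mathcal Aw)$ of Abouei et al. (2026). The GLR statistic is the sample size times $f$, evaluated at the empirical instance and frequencies.

Inputs are rational, with total bit length $\ell$. For an accuracy $\epsilon$, we consider three tasks.

- **Cost:** given $w\in\Delta^{n-1}_+$, compute $f(w)$ within $\epsilon$.
- **Value:** compute $1/T^*$ within $\epsilon$.
- **Allocation:** find $w$ with $f(w)\ge1/T^*-\epsilon$.

### 2.1 Optimality Conditions

Fix a positive $w$ and an arm $i\ne i^*$. Write $P=\mathcal A_i$, $Q=\mathcal A_{i^*}$, $a=w_i$ and $b=w_{i^*}$. Then $f(w)=\min_{i\neq i^*}F_i$, where

$$
F_i=\min\Big\{a\,d(P,P')+b\,d(Q,Q')+\sum_jq_j\,d(\mu_j,\lambda_j)\ :\ (P'-Q')^\top\lambda\ge0\Big\}\tag{2}
$$

and the variables range over $P',Q'\in\Delta^{k-1}$ and $\lambda\in[0,1]^k$. The closed constraints do not change the value, since any feasible point of finite cost can be perturbed into a strict alternative.

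**Lemma 1.** *The minimum in (2) is attained. At a minimizer with nonconstant $\lambda$, we have $P'^\top\lambda=Q'^\top\lambda=:x$, and there is $\theta>0$ such that*

$$
P'_j=\frac{aP_j}{a-\theta(\lambda_j-x)},\qquad Q'_j=\frac{bQ_j}{b+\theta(\lambda_j-x)}\qquad\text{for all }j,\tag{3}
$$

$$
q_j\,\partial_{\lambda}d(\mu_j,\lambda_j)=\theta(P'_j-Q'_j)\qquad\text{whenever }0<\lambda_j<1.\tag{4}
$$

Equation (3) is the usual form of a KL projection under a mean constraint (Honda and Takemura, 2010). The proof is in Appendix A.

## 3 Hardness for Gaussian Rewards

We write SETH for the Strong Exponential Time Hypothesis.

**Theorem 2.** *Fix a rational $\sigma^2>0$, and consider two arms with Gaussian rewards of variance $\sigma^2$.*

1. *It is NP-hard to decide whether $w=(1/2,1/2)$ is optimal.*
2. *Unless $\mathrm P=\mathrm{NP}$, none of the three tasks can be solved in time $\mathrm{poly}(\ell,\ln(1/\epsilon))$.*
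3. *Under SETH, for each $\gamma\in(0,1/4)$ there is $c>0$ such that neither Cost nor Value can be solved in time $2^{ck}\epsilon^{-1/2+\gamma}\mathrm{poly}(\ell)$, and Allocation cannot be solved in time $2^{ck}\epsilon^{-1/4+\gamma}\mathrm{poly}(\ell)$.*

The proof (Appendix B) encodes a Partition instance in the probabilities of neutral contexts and adds two *signal* contexts that create the gap. The main difficulty is that an alternative can erase the gap directly, by equalizing the two arms or the reward means. We find a narrow range of parameters in which it is cheaper to send every neutral mean to $0$ or $1$. We then show that an unbalanced partition moves the optimal allocation away from $1/2$.

The reduction uses numbers written in binary, so the hardness concerns exact or high-accuracy computation. It does not exclude running times polynomial in $1/\epsilon$, or asymptotically optimal algorithms that use an approximate oracle.

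## 4 Exact and Relaxed Computation

### 4.1 High-Accuracy Algorithms

The reduction relies on the two endpoints of the interval of means. The next result shows that they are the only source of hardness.

**Theorem 3.** *For arbitrary $n$ and $k$, all three tasks can be solved in time*

1. *$\mathrm{poly}(\ell,\ln(1/\epsilon))$ for Bernoulli rewards;*
2. *$\mathrm{poly}(\ell,\ln(1/\epsilon))$ for Gaussian rewards when the true and alternative means range over $\mathbb R$;*
3. *$3^k\,\mathrm{poly}(\ell,\ln(1/\epsilon))$ for Gaussian rewards with means in $(0,1)$.*

Under SETH, Theorems 2 and 3 show that the dependence on $k$ in the third case is $2^{\Theta(k)}$.

To describe the algorithm, put $u=x-b/\theta$ and $v=x+a/\theta$. These two numbers determine $x$ and $\theta$. By Lemma 1, each $\lambda_j\in(0,1)$ is a zero in $J=(u,v)\cap(0,1)$ of

$$
\psi_j(s)=q_j\,\partial_sd(\mu_j,s)-\frac{aP_j}{v-s}+\frac{bQ_j}{s-u}.
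$$

Call a zero *stable* if $\psi_j'\ge0$ there.

**Lemma 4.** *Suppose that rewards are Gaussian, or that they are Bernoulli and $q_j>aP_j+bQ_j$ for all $j$.*

1. *For all $u<v$, the function $\psi_j$ has at most three zeros in $J$, and at most one is stable.*
2. *At a minimizer of (2) with nonconstant $\lambda$, at most three of the coordinates $\lambda_j\in(0,1)$ are unstable.*

The Bernoulli divergence is infinite at $0$ and $1$, so the minimizer lies on one of $O(k^3)$ two-dimensional surfaces. For bounded Gaussian means, each context may also choose either endpoint, which gives the factor $3^k$. Appendix C shows how to minimize over these surfaces. The resulting polynomial has high degree, and we make no claim of practical efficiency.

### 4.2 Worst Case of the Convex Relaxation

Let rewards be Gaussian with unit variance, and let $V_l$ be the variance of $\mu_j$ when $j\sim\mathcal A_l$. Abouei et al. (2026) replace $F_i$ by

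$$
L_i=\frac{\Delta_i^2}{H_i+\kappa_i\Delta_i+\sqrt{H_i^2+2H_i\kappa_i\Delta_i}},\qquad
H_i=\frac{V_i}{w_i}+\frac{V_{i^*}}{w_{i^*}}+\sum_j\frac{(\mathcal A_{j,i}-\mathcal A_{j,i^*})^2}{q_j}.
$$

Here $\kappa_i$ is an explicit coefficient. We use only the bounds $\frac12\le\kappa_i\min\{w_i,w_{i^*}\}\le\frac53$, which they prove. Their efficient algorithm asymptotically needs at most $U^*\ln(1/\delta)$ samples, where $1/U^*=\sup_w\min_{i\ne i^*}L_i$.

**Theorem 5.** *There is a universal $c>0$ such that the following hold.*

1. *Every instance satisfies $U^*\le33\,(T^*)^2\ln T^*$.*
2. *There are instances with $n=k=3$ and arbitrarily large $T^*$ for which $U^*\ge c\,(T^*)^2$.*
3. *There are instances with $n=k=3$, all means in $[1/4,3/4]$, and arbitrarily large $T^*$ for which $U^*\ge c\,(T^*)^{3/2}$.*

Thus their instance-dependent approximation factor cannot be replaced by any function of $n$ and $k$. The proof is in Appendix D.

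## 5 Conclusion

Unless $\mathrm P=\mathrm{NP}$, the exact two-context solution has no polynomial-time extension to bounded Gaussian means, even with two arms. It does extend to Bernoulli rewards and to unrestricted Gaussian means, so nonconvexity alone is not the obstruction. The best dependence on $1/\epsilon$ for Gaussian algorithms that are polynomial in $k$ is not settled here.

# Supplementary Materials

Throughout, $h(p,p')=p\ln(p/p')-p+p'\ge0$, so that $d(P,P')=\sum_jh(P_j,P'_j)$. Other new symbols are local to each appendix.

## A Proof of Lemma 1

The objective has compact sublevel sets, on which $P'$ and $Q'$ are positive. Hence a minimizer exists.

For nonconstant $\lambda$, the two normalizations and the bilinear constraint have independent gradients in $(P',Q')$. The box constraints involve only $\lambda$. The Karush–Kuhn–Tucker conditions therefore hold, with a multiplier $\theta\ge0$ for the bilinear constraint. If $\theta=0$, the point minimizes the convex objective without that constraint, so it equals the infeasible point $(P,Q,\mu)$. Thus $\theta>0$ and the constraint is tight.

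Stationarity in $P'$ says that $aP_j/P'_j+\theta\lambda_j$ does not depend on $j$. Averaging under $P'$ shows that its value is $a+\theta x$. The same argument applies to $Q'$, which gives (3). Stationarity in $\lambda_j$ is (4). ∎

## B Proof of Theorem 2

Use the coordinates $z=2\lambda-1\in[-1,1]^k$ and $\nu_j=2\mu_j-1$. With $\beta=1/(4\sigma^2)$, the reward divergence is $\frac\beta2(z_j-\nu_j)^2$ and the constraint is $(P'-Q')^\top z\ge0$. Lemma 1 holds with $z$ in place of $\lambda$.

### B.1 Choice of Constants

Define $r_0\in(0,1)$ by $\beta=-\ln(1-r_0^2)$. For parameters $r,\rho,\nu$, let

$$
\phi_0(z)=\tfrac\beta2z^2+\tfrac12\ln(1-r^2z^2),\qquad
\phi_+(z)=\tfrac\beta2(z-\nu)^2+\tfrac12\ln(1-r^2z^2)+\rho\operatorname{artanh}(rz).
$$

**Lemma 6.** *For every sufficiently small rational $\rho>0$, there are rationals $r,\nu,y,M\in(0,1)$ such that:*

- *(a) $y$ is the unique minimizer of $\phi_+$ on $[-1,1]$, and $\phi_+''(y)>0$;*
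- *(b) the minimizers of $\phi_0$ on $[-1,1]$ are $\pm1$, and $\phi_0'(1)<0$;*
- *(c) $M\dfrac{r}{1-r^2}=(1-M)\dfrac{y(\rho-ry)}{1-r^2y^2}$.*

*They can be chosen so that $(r,\nu,y,M)\to(r_0,0,0,0)$ as $\rho\to0$.*

**Proof.** First take $r=r_0$ and $\nu=\rho\operatorname{artanh}(r)/\beta$. Since $\beta=\sum_{m\ge1}r^{2m}/m$,

$$
\phi_+(z)-\phi_+(0)=\sum_{m\ge2}r^{2m-1}z\,(1-z^{2m-2})\Big(\frac{rz}{2m}-\frac{\rho}{2m-1}\Big).
$$

Every term is nonnegative if $z\le0$ or $rz\ge4\rho/3$, and every term is negative for small $z>0$. So all minimizers lie in $(0,4\rho/(3r))$. On this interval, $\phi_+''$ tends uniformly to $\beta-r_0^2>0$ as $\rho\to0$. The minimizer $y$ is therefore unique and nondegenerate. Moreover,

$$
\phi_+'(z)=\beta(z-\nu)+\frac{r(\rho-rz)}{1-r^2z^2},\qquad 
\phi_+'(\rho/r)=\rho\sum_{m\ge1}r^{2m-1}\Big(\frac1m-\frac1{2m-1}\Big)>0,
$$

so $0<ry<\rho$.

These properties persist under small changes of $(r,\nu)$, and the minimizer remains the only critical point near $y$. Choose rationals $r>r_0$ and $y$ close enough to the present values, and define $\nu$ by $\phi_+'(y)=0$. Then $\nu$ is rational and (a) holds. Equation (c) defines a rational $M\in(0,1)$ of order at most $\rho^2$.

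Finally, $\phi_0$ is a concave function of $z^2$. It vanishes at $0$, and it is negative at $1$ because $r>r_0$. This gives (b). ∎

### B.2 The Instances

There are two signal contexts $+$ and $-$, and neutral contexts $j$ whose masses $m_j$ sum to $M$. For a small $\eta\ge0$, set

$$
Q_\pm=\tfrac{1-M}2(1\pm\rho),\quad P_\pm=\tfrac{1-M}2(1\mp\rho),\quad\nu_\pm=\pm\nu,\qquad P_j=Q_j=m_j,\quad\nu_j=\eta .
$$

The arm with distribution $Q$ is the unique best arm. Write $a=\frac12+e$ and $b=\frac12-e$. Let $C_{e,\eta}$ be the objective of (2) and $f(e)$ its minimum.

Put $\phi_-(z)=\phi_+(-z)$, and $\phi_j=\phi_0$ for neutral $j$. Expanding $h$ gives the following identity, with sums over all contexts:

$$
C_{0,0}=\sum_jq_j\phi_j(z_j)+\frac12\sum_j\Big[h\big(P_j,(1-rz_j)P'_j\big)+h\big(Q_j,(1+rz_j)Q'_j\big)\Big]+\frac r2(P'-Q')^\top z.\tag{5}
$$

Hence every feasible point has $C_{0,0}\ge V:=(1-M)\phi_+(y)+M\phi_0(1)$, and the excess is a sum of nonnegative terms.

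Suppose that $z_\pm=\pm y$ and that every neutral $z_j$ is $\pm1$. Let $t=\sum_{\text{neutral}}m_jz_j$ be the *imbalance*. By (c),

$$
\sum_j\frac{P_jz_j}{1-rz_j}=\sum_j\frac{Q_jz_j}{1+rz_j}=\frac t{1-r^2},\qquad
\sum_j\frac{P_j}{1-rz_j}-1=1-\sum_j\frac{Q_j}{1+rz_j}=\frac{rt}{1-r^2}.\tag{6}
$$

If $t=0$, the choice $P'_j=P_j/(1-rz_j)$, $Q'_j=Q_j/(1+rz_j)$ is therefore feasible and has cost $V$.

### B.3 The Effect of Imbalance

Consider $\eta=0$ and only two neutral contexts $\uparrow$ and $\downarrow$, with masses $(M+t)/2$ and $(M-t)/2$. Let $G(e,t)$ be the minimum in (2) when $z_\uparrow=1$ and $z_\downarrow=-1$ are held fixed.

**Lemma 7.** *For sufficiently small $\rho$, there are $c,K>0$ and a neighborhood of the origin on which $G$ is smooth, $G(e,t)=V+O(e^2+t^2)$, and*

$$
G(0,t)\ge V+ct^2,\qquad G(e,0)\le V-ce^2,\qquad |G(e,t)-G(e,-t)|\le K|et|,
$$

$$
G_e(e,t)\ge ct-K|e|\quad\text{for }t\ge0 .
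$$

**Proof.** *Smoothness.* By (5) and (6), the problem at the origin has a unique minimizer, with $x=0$ and $\theta=r/2>0$. Its Lagrangian is (5) without the last term. This function has a positive definite Hessian in $(z_+,z_-,P',Q')$ at the minimizer, by Lemma 6(a) and the strict convexity of $h$. The constraint gradients are independent.

By compactness, global minimizers converge to this point as $(e,t)\to0$. The implicit function theorem, applied to the optimality conditions, shows that the minimizer and its multipliers are unique and smooth near the origin.

Exchange the arms, exchange $+$ with $-$ and $\uparrow$ with $\downarrow$, and negate $z$. This shows that $G(e,t)=G(-e,-t)$. Hence $\nabla G(0,0)=0$ and $G(0,t)=G(0,-t)$. The latter gives the bound $K|et|$. It remains to prove that $G_{tt}>0$, $G_{ee}<0$ and $G_{et}>0$ at the origin.

*The sign of $G_{tt}$.* We have $G(0,t)\ge V$. If $G(0,t)-V=o(t^2)$, then (5) forces $z_\pm=\pm y+o(t)$ and $P'_j=P_j/(1-rz_j)+o(t)$. By (6), this contradicts $\sum_jP'_j=1$.

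*The sign of $G_{ee}$.* By symmetry, the minimizer at the origin has cost $V$ for every $e$. Mix both $P'$ and $Q'$ with weight $s$ of the point mass at $\uparrow$. This is feasible for small $s$ of either sign. It changes $d(P,P')$ by $rs+O(s^2)$ and $d(Q,Q')$ by $-rs+O(s^2)$. The cost becomes $V+2ers+O(s^2)$. Take $s$ to be a small negative multiple of $e$.

*The sign of $G_{et}$.* Put $\alpha=a+\theta x$. The envelope theorem and (3) give

$$
G_t(e,0)=\frac a2\ln\frac{\alpha-\theta}{\alpha+\theta}+\frac b2\ln\frac{1-\alpha+\theta}{1-\alpha-\theta}.
$$

Let dots denote derivatives in $e$ at the origin. By symmetry, $\dot\theta=0$ and $\dot z_+=\dot z_-=:\dot z$. Since $\alpha=1/2$ and $\theta=r/2$ there,

$$
G_{et}(0,0)=2\Big(\dot\alpha\,\frac r{1-r^2}-\operatorname{artanh}r\Big).
$$

To find $\dot\alpha$, differentiate the normalization of $P'$ and equation (4) for context $+$:

$$
\sum_j\frac{aP_j}{\alpha-\theta z_j}=1,\qquad
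\beta(aP_++bQ_+)(z_+-\nu)=\theta\Big(\frac{aP_+}{\alpha-\theta z_+}-\frac{bQ_+}{1-\alpha+\theta z_+}\Big).
$$

This gives two linear equations in $(\dot\alpha,\dot z)$ whose coefficients are continuous in $(r,\rho,\nu,y,M)$. As $\rho\to0$, they tend to

$$
\dot\alpha-\theta\dot z=1,\qquad\beta\dot z=4\theta(1-\dot\alpha+\theta\dot z).
$$

This system is nonsingular, with solution $(1,0)$. Thus $G_{et}(0,0)\to2\big(r_0/(1-r_0^2)-\operatorname{artanh}r_0\big)>0$. ∎

Fix such a $\rho$. All constants below depend only on $\sigma$.

### B.4 The Reduction

Partition asks whether positive integers $g_j$ admit signs $\xi_j$ with $\sum_j\xi_jg_j=0$. It is NP-complete (Karp, 1972). Append zeros until the number $N$ of integers is even, at least twice the original number, and larger than a suitable constant. A solution then exists if and only if one exists with $\sum_j\xi_j=0$. Put

$$
S=\sum_jg_j,\qquad\omega=\frac{M}{(N^2+1)S},\qquad m_j=\omega(NS+g_j),\qquad\eta=\omega^2 .
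$$

This defines an instance of polynomial length with $k=N+2$, $m_j\ge M/(2N)$ and $\eta\le N^{-4}$. Every imbalance $\sum_j\xi_jm_j$ is an integer multiple of $\omega$. The imbalance $0$ occurs exactly when the Partition instance is solvable. Any sign vector with $\sum_j\xi_j=0$ has imbalance at most $N^{-2}$ in absolute value.

Let $\mathcal T$ be the set of imbalances in a fixed small interval $[-t_0,t_0]$ covered by Lemma 7. This set is symmetric.

**Lemma 8.** *For large $N$ and $|e|\le\eta$,*

$$
f(e)=\tfrac12\beta M\eta^2+\min_{t\in\mathcal T}\{G(e,t)-\beta\eta t\}.\tag{7}
$$

**Proof.** Fix the neutral $z_j$ at signs with imbalance $t$. Their reward cost is $\frac\beta2M(1+\eta^2)-\beta\eta t$. By the log-sum inequality, contexts with the same sign can be merged without changing the minimum. This gives the term indexed by $t$ in (7). It remains to show that every minimizer has this form, with $t\in\mathcal T$.

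A sign vector with $\sum_j\xi_j=0$ gives $f(e)\le V+O(N^{-4})$. Also $|C_{e,\eta}-C_{0,0}|=O(\eta)(1+C_{0,0})$. So every minimizer has $C_{0,0}\le V+O(N^{-4})$. All contexts have mass $\Omega(1/N)$, and therefore (5) and Lemma 6 give

$$
z_\pm=\pm y+o(1),\qquad |z_j|=1-o(1)\ \text{ for neutral }j,
$$

$$
P_j/P'_j=1-rz_j+o(1),\qquad Q_j/Q'_j=1+rz_j+o(1)\ \text{ for all }j.
$$

The errors vanish as $N\to\infty$, uniformly in $j$, $e$ and the input. Comparing with (3) at the two signal contexts gives $\theta=r/2+o(1)$.

If some neutral $z_j$ were in $(-1,1)$, dividing (4) by $m_j$ would give $\beta=r^2/(1-r^2)+o(1)$. This contradicts $\phi_0'(1)<0$. Hence all neutral $z_j$ are $\pm1$. Finally, (6) and $\sum_jP'_j=1$ give $t=o(1)$. ∎

Put $V_\eta=V+\frac12\beta M\eta^2$ and $e_0=\eta\min\{1,\beta/K\}$.

**Solvable instances.** Here $0\in\mathcal T$. For $|t|\ge\omega$ and large $N$, we have $ct^2-\beta\eta t\ge c\omega^2/2$. Lemmas 7 and 8 give

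$$
f(0)=V_\eta,\qquad f(e)\le V_\eta-ce^2\quad\text{for }|e|\le e_0 .
$$

By concavity, $e=0$ is optimal, and every $e\ge e_0/2$ loses at least $ce_0^2/4$.

**Unsolvable instances.** Here $|t|\ge\omega$ on $\mathcal T$, so $f(0)\ge V_\eta+c\omega^2/2$. For $|e|\le e_0$ and $t>0$, we have $K|e|t<2\beta\eta t$. The minimum in (7) can therefore be restricted to $t\ge\omega$. For these $t$,

$$
G_e(e,t)\ge c\omega-K\eta\ge c\omega/2 .
$$

So $f$ increases with slope at least $c\omega/2$ on $[-e_0,e_0]$, and $e=0$ is not optimal. By concavity, every $e\le e_0/2$ loses at least $c\omega e_0/4$.

**Completing the proof.** The two cases prove part 1. The number $V_\eta$ is explicit and can be evaluated in time polynomial in the number of digits. For a small constant $c'$, Partition is thus decided by Cost or Value with $\epsilon=c'\omega^2$, and by Allocation with $\epsilon=c'\omega^4$. This proves part 2.

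For part 3, we use the following theorem of Abboud et al. (2019). Under SETH, for every $\gamma'>0$ there is $c''>0$ such that Subset Sum with $m$ items and target $W$ cannot be solved in time $O(W^{1-\gamma'}2^{c''m})$.

Discard the items larger than $W$ and add the item $|\sum_jg_j-2W|$. This gives an equivalent Partition instance with $S=O(mW)$. Our reduction then has $k=O(m)$ and $1/\omega=O(m^3W)$. Either running time in part 3 would solve Subset Sum in time $2^{O(cm)}W^{1-2\gamma}\mathrm{poly}(m,\ln W)$, which is impossible for small $c$. ∎

## C Proofs for the High-Accuracy Algorithms

### C.1 Proof of Lemma 4

**Part 1.** For Gaussian rewards, $\psi_j$ is a rational function with a cubic numerator. It tends to $+\infty$ at the left end of $(u,v)$ and to $-\infty$ at the right end. There are three possibilities on this interval: one distinct zero; a double zero and a simple zero of negative slope; or three simple zeros with slopes $-,+,-$. In each case at most one zero is stable.

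For Bernoulli rewards, $\partial_sd(\mu_j,s)=-\mu_j/s+(1-\mu_j)/(1-s)$. As $|s|\to\infty$, we have $s\psi_j(s)\to aP_j+bQ_j-q_j<0$, so the numerator is again a nonzero cubic. If $0<u<v<1$, the preceding argument applies. Otherwise $J$ contains at most two zeros counted with multiplicity:

- If $v>1$, then $\psi_j$ changes sign on $(v,\infty)$.
- If $u<0$, then $\psi_j$ changes sign on $(-\infty,u)$.
- If $u=0$ or $v=1$, two poles coincide and the numerator reduces to a quadratic.

Two distinct zeros in $J$ are then simple and have opposite slopes.

**Part 2.** The Hessian of the Lagrangian is block diagonal, with one block for each $(P'_j,Q'_j,\lambda_j)$:

$$
\begin{pmatrix}aP_j/P_j'^2&0&-\theta\\0&bQ_j/Q_j'^2&\theta\\-\theta&\theta&q_j\,\partial^2_\lambda d(\mu_j,\lambda_j)\end{pmatrix}.
$$

By (3), the Schur complement of its first two coordinates is $\psi_j'(\lambda_j)$. Four unstable coordinates would give a four-dimensional subspace on which the Hessian is negative definite and which leaves the active box constraints unchanged. This subspace contains a nonzero vector tangent to the three other constraints. That contradicts the second-order necessary condition for a minimum. ∎

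### C.2 Rational Approximation of Roots

A sum of $k$ algebraic functions can have degree exponential in $k$. We avoid this by replacing roots with rational functions.

**Lemma 9.** *Fix $D$ and $H$. Given $B$, one can construct in time $\mathrm{poly}(B)$ a family $\mathcal R$ of rational functions in $D+1$ variables with the following property. If $p$ is a nonzero real polynomial of degree at most $D$ and $z\in[-H,H]$ is a root, then some $R\in\mathcal R$, evaluated at the coefficients of $p$, is defined and within $2^{-B}$ of $z$.*

**Proof.** We use induction on $D$. The case $D=0$ is vacuous. Consider the integers together with the real roots of those of $p',p''$ that are not identically zero. Let $z'$ be the nearest of these points to $z$, and put $\varrho=|z-z'|\le1/2$.

By induction, with $H+1$ in place of $H$, a family of polynomial size contains a function $R'$ within $2^{-B}/(8K)$ of $z'$. Here $K\ge1$ is a constant chosen below. If $\varrho\le2^{-B-1}$, then $R'$ suffices.

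Otherwise, $p'$ is monotone and nonzero on $(z-\varrho,z+\varrho)$. Hence $|p'|\le|p'(z)|$ on one half of this interval. After rescaling the interval, equivalence of norms on polynomials of degree less than $D$ gives

$$
|p''|\le K|p'(z)|/\varrho\quad\text{on the whole interval},
$$

where $K$ depends only on $D$. If $|s-z|\le\varrho/(2K)$, then $|p'(s)|\ge|p'(z)|/2$, and a Newton step from $s$ has error at most $K|s-z|^2/\varrho$. So $\lceil\log_2B\rceil$ steps give error at most $2^{-B}$.

A suitable starting point has the form $R'+m2^{-m'}$, with integers $|m|\le8K+1$ and $0\le m'\le B+O(1)$. Include the Newton iterates of all these starting points in $\mathcal R$. Each step multiplies degrees and coefficient lengths by a constant, so they remain polynomial in $B$. ∎

### C.3 Proof of Theorem 3

We use the following result of Collins (1975). For a fixed number of real variables, quantifier elimination and decomposition into sign-invariant cells take time polynomial in the number, degrees and coefficient lengths of the polynomials.

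**Preparation.** Taking $P'=Q'=(aP+bQ)/(a+b)$ shows that $F_i\le\ln2$. For Bernoulli rewards, multiply $q$ by $1+\epsilon/2$. This changes $F_i$ by less than $\epsilon/2$ and ensures the hypothesis of Lemma 4.

For unrestricted Gaussian means, the bound on $F_i$ confines all minimizers to a box of size $2^{\mathrm{poly}(\ell)}$. An affine change of scale, which only changes $\sigma$, places $\mu$ and all minimizers inside $(0,1)^k$. So in cases 1 and 2 we may assume that no minimizer uses an endpoint.

Let $\gamma=2^{-B/3}$, where $B$ is a sufficiently large multiple of $3$ that is polynomial in $\ell$ and $\ln(1/\epsilon)$. Fix a minimizer $(P',Q',\lambda)$ of (2).

**Nearly constant means.** Suppose that $\max_j\lambda_j-\min_j\lambda_j\le\gamma$. Replace $\lambda$ by $(1-2\sqrt\gamma)\lambda+\sqrt\gamma\,\mathbf 1$, and then replace every entry by the first. This raises the cost by at most $2^{\mathrm{poly}(\ell)}\sqrt\gamma$. The best point with constant means has $(P',Q')=(P,Q)$ and uses the $q$-weighted average of $\mu$. We include its cost as a candidate, and from now on assume that the range of $\lambda$ exceeds $\gamma$.

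**Patterns.** A pattern labels each context as "stable zero" or, for at most three contexts, as the first, second or third zero of $\psi_j$ in $J$. In case 3, the labels "$0$" and "$1$" are also allowed. There are $O(k^3)$ patterns in cases 1 and 2, and $O(3^kk^3)$ in case 3.

Through (3), each pattern defines a partial map $(u,v)\mapsto(P',Q',\lambda)$. By Lemma 4, one of these maps passes through the minimizer.

Each $\lambda_j$ is a root of a nonzero polynomial of degree at most three, whose coefficients are polynomials of bounded degree in $(u,v)$. The same holds for $P'_j$ and $Q'_j$, which are Möbius transforms of $\lambda_j$. Take $\mathcal R$ from Lemma 9 with $D=3$ and $H=1$. For each coordinate and each $R\in\mathcal R$, consider the set of $(u,v)$ where $R$ approximates that coordinate within $\gamma^3$. It is described by a formula of polynomial size in a bounded number of variables.

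Eliminate the quantifiers from each formula, and decompose the plane into cells adapted to all these sets. For each cell on which every coordinate has a valid $R$, select one per coordinate. Each pattern thus yields polynomially many rational maps $(\tilde P,\tilde Q,\tilde\lambda)$ of $(u,v)$. One of these maps passes within $\gamma^3$ of the minimizer in every coordinate.

**Restoring feasibility.** For each map and each pair of contexts $j_1,j_0$, define

$$
\hat P=(1-\gamma)\frac{\tilde P}{\sum_j\tilde P_j}+\gamma\mathbf e_{j_1},\qquad
\hat Q=(1-\gamma)\frac{\tilde Q}{\sum_j\tilde Q_j}+\gamma\mathbf e_{j_0},\qquad
\hat\lambda=(1-2\gamma)\tilde\lambda+\gamma\mathbf 1 .
$$

Call $(u,v)$ *admissible* if this map is defined there, $(\hat P-\hat Q)^\top\hat\lambda\ge0$, and all of $\hat P_j,\hat Q_j,\hat\lambda_j,1-\hat\lambda_j$ are at least $\gamma/2$. An admissible point is feasible in (2), so its cost is at least $F_i$.

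Now let $j_1$ and $j_0$ maximize and minimize $\lambda_j$. Applied to the exact minimizer, the transformation gives a constraint value of at least $\gamma^2/2$. The approximation changes this by $O(k\gamma^3)$.

The two denominators in (3) are positive and sum to $a+b\le1$. Hence $P'_j\ge aP_j$ and $Q'_j\ge bQ_j$, and both are at least $2^{-\mathrm{poly}(\ell)}$. It follows that some admissible point has cost at most $F_i+2^{\mathrm{poly}(\ell)}\gamma$.

**Minimization.** For $s\in[\gamma/2,1]$, the number $\ln s$ is within $2\gamma^2$ of

$$
\ln(s+2^{-B})=-\ln\Big(1-\frac s{1+s}\Big)+\sum_{m=1}^B\ln\Big(1-\frac{2^{-m}}{s+2^{1-m}}\Big).
$$

All the fractions lie in $[0,1/2]$. Truncating each Taylor series after $B$ terms gives a rational approximation of $\ln s$ with error $O(\gamma^2)$.

On each admissible set, the cost is therefore within $O(\gamma^2)$ of a rational function of $(u,v)$ of polynomial size. Its infimum is found by bisection, using Collins's algorithm in two variables. The smallest candidate is within $2^{\mathrm{poly}(\ell)}\sqrt\gamma$ of $F_i$. Taking the minimum over $i$ solves Cost.

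**Maximizing over allocations.** From (1), $f(w')\ge f(w)\min_i(w_i'/w_i)$. Let $\mathcal W=\{w\in\Delta^{n-1}:\min_iw_i\ge\epsilon/(2n)\}$. Since $f\le1$, restricting to $\mathcal W$ loses at most $\epsilon/2$, and $f$ is $(2n/\epsilon)$-Lipschitz there.

The algorithm for Cost thus gives a weak membership oracle for the convex body $\{(w,s):w\in\mathcal W,\ -1\le s\le f(w)\}$. Within its affine hull, this body lies between two known balls. For such bodies, weak linear optimization reduces to weak membership in time polynomial in the input length and the number of digits of accuracy (Grötschel et al., 1988, Section 4.3). Maximizing $s$ and projecting onto $\mathcal W$ solves Value and Allocation. ∎

## D Proof of Theorem 5

Write $m=\min\{w_i,w_{i^*}\}$. The definition of $L_i$ gives

$$
\frac{\Delta_i^2}{2(H_i+\kappa_i\Delta_i)}\le L_i\le\min\Big\{\frac{\Delta_i^2}{2H_i},\,2m\Delta_i\Big\}.\tag{8}
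$$

**Upper bound.** Take a positive $w$ and put $T=1/f(w)$. The choice $\lambda\equiv1/2$ shows that $T\ge8$. Fix $i\neq i^*$, and let $\Delta=\Delta_i$ and $D=\frac12\|P-Q\|_1\ge\Delta$. We use three feasible points of (2), each of which must cost at least $1/T$.

First, keep $P$ and $Q$, and set $\lambda_j=(1-\Delta/D)\mu_j+(\Delta/D)\mathbb 1\{P_j>Q_j\}$. This costs at most $\Delta^2/(2D^2)$, so

$$
D^2/\Delta^2\le T/2 .
$$

Second, keep $\mu$ and set $P'=Q'=(aP+bQ)/(a+b)$. The distributions $P$ and $Q$ share a component of mass $1-D$. By joint convexity, the cost is at most

$$
D\Big(a\ln\frac{a+b}a+b\ln\frac{a+b}b\Big)\le Dm\Big(1+\ln\frac1m\Big)\le2\sqrt m .
$$

Hence $m\ge1/(4T^2)$, and then $1/(Dm)\le4T\ln T$.

Third, let $l\in\{i,i^*\}$ satisfy $V_l\ge2\Delta$. Multiply $\mathcal A_{j,l}$ by $1\pm\Delta(\mu_j-\mathcal A_l^\top\mu)/V_l$, with the sign that closes the gap. This is the linear tilt of Abouei et al. (2026). Since $-\ln(1+s)\le-s+s^2$ for $s\ge-1/2$, it costs at most $w_l\Delta^2/V_l$. Including the case $V_l<2\Delta$, we obtain

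$$
\frac{V_l}{w_l\Delta^2}\le T+\frac2{m\Delta}.
$$

Finally, $q_j\ge m|P_j-Q_j|$, so the last sum in $H_i$ is at most $2D/m$. Combining these bounds with (8),

$$
\frac1{L_i}\le4T+\frac{16D}{m\Delta^2}=4T+16\cdot\frac{D^2}{\Delta^2}\cdot\frac1{Dm}\le33\,T^2\ln T .
$$

Letting $T$ decrease to $T^*$ proves part 1.

**Quadratic example.** For small $s>0$, put $p=s^2$ and

$$
\mu=\begin{pmatrix}1-s\\1-10s\\1-s\end{pmatrix},\qquad
\mathcal A=\begin{pmatrix}1-2p&1-4p&\frac12-p\\p&2p&\frac12\\p&2p&p\end{pmatrix}.
$$

Arm 1 is best, and $\Delta_2=9s^3$. Every allocation has $q_3\le2p$, so $H_2\ge p/2$. By (8), $U^*\ge s^{-4}/81$. The constant vector $\lambda\equiv1-s$ costs at most $81s^2/2$, so $T^*\to\infty$ as $s\to0$.

It remains to show that $T^*=O(s^{-2})$. Take the uniform allocation, for which $q_1,q_2\ge1/6$. Suppose that $(\lambda,\mathcal B)$ costs at most $c's^2$, where $c'$ is a small universal constant. Then $|\lambda_j-\mu_j|\le s$ for $j=1,2$.

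All entries of $\mathcal A$ are at least $p$, and $h(x,x')\ge c''x$ when $|x'/x-1|\ge1/6$. So every entry of $\mathcal B$ is within a factor $1\pm1/6$ of the corresponding entry of $\mathcal A$. Using also $\lambda_3\le1$, we get

$$
\lambda_1-\lambda_2\ge7s,\qquad\lambda_1-\lambda_3\ge-2s,\qquad\mathcal B_{j,2}-\mathcal B_{j,1}\in[p/2,\,3p/2]\quad(j=2,3).
$$

The advantage of arm 1 over arm $i$ is

$$
\sum_{j=2,3}(\mathcal B_{j,i}-\mathcal B_{j,1})(\lambda_1-\lambda_j).\tag{9}
$$

For $i=2$, it is at least $\frac72ps-3ps>0$. For $i=3$, it is at least $7s(\frac5{12}-\frac76p)-\frac p3>0$. Thus $(\lambda,\mathcal B)$ is not an alternative, and $T^*\le1/(c's^2)$. This proves part 2.

**Interior example.** Keep the first two columns, take $\mathcal A_3$ uniform, and set $\mu=(\frac12,\frac12-10s,\frac12-10s)$. Under the uniform allocation, a point of cost at most $c's^2$ now has all three means within $s$ of $\mu$. Every term of (9) is then positive. As before, $T^*=\Theta(s^{-2})$. On the other hand, (8) gives $L_2\le\Delta_2=20s^3$ for every allocation. This proves part 3. ∎
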